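\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\m}{\mathtt{m}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\dd}{\mathtt{d}}
\newcommand{\Rea}{\mathcal{R}_s}
\newcommand{\Uimp}{\mathcal{U}_{\mathtt{imp}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\img}{\mathtt{img}\,}
\newcommand{\Ker}{\mathtt{ker}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{definition}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{remark1}[theo]{Remark}
\newenvironment{remark}{\begin{remark1}\normalfont}{\hfill$\Box$\end{remark1}}
\newenvironment{proof1}{\par\noindent{\em Proof}\ }{\hfill$\Box$\par\medskip}

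\begin{document}
\begin{frontmatter}

\title{A characterization of chattering in linear quadratic tracking with polytopic input
constraints through the strongly reachable subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine which left-invertible linear systems exhibit chattering (Fuller's
phenomenon) when the squared tracking error is minimized over a finite horizon with inputs in a
polytope. Let $\f$ be the dimension of the strongly reachable subspace of $(A,B,C,D)$ and let
$\dd$ be the nullity of $D$. If $\f>\dd$, then for every polytope with the origin in its interior
the optimal input chatters for all small initial states and references outside a set of
codimension at least $\f-\dd$. The orders of the singular inputs may be odd and unequal. If
$\f=\dd$, then the optimal input is piecewise analytic for every polytope, every initial state and
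every analytic reference. For a fixed small analytic reference, and so for the regulator problem,
we prove chattering from almost every small initial state under an extra condition on the faces of
the polytope. Given $\f>\dd$, this condition always holds if $\dd=1$ or if $CB$ vanishes on the
kernel of $D$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A central finding of geometric control theory is that a linear quadratic problem in which some
inputs are free of cost is solved by impulses. The optimal input moves the state instantaneously
along the strongly reachable subspace and is smooth afterwards \cite{HauSil:83},
\cite{WilKitSil:86}. In \cite{QaiBhaPal:21}, Qais, Bhawal and Pal identified this subspace with
the space of admissible impulsive inputs and read off its dimension from the transfer matrix.
Actuators, however, cannot produce impulses. What replaces the impulses when the input is confined
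to a bounded set? The two simplest examples give opposite answers. For an integrator, the impulse
$\delta$ becomes a single saturated arc. For a double integrator, where $\delta^{(1)}$ is
admissible too, Fuller \cite{Ful:60} found that the optimal input switches infinitely often in
finite time. This behaviour is called chattering. It defeats every method that looks for the
optimal input among finite concatenations of arcs. One would therefore like to know from the
system matrices whether a multivariable system chatters, and whether a different shape of the
constraint set can help.

The classical tool for this question is the junction theorem of \cite{KelKopMoy:67} and
\cite{McDPow:71}, extended to several inputs of a common order in \cite{OdaTon:14}. It is a sign
argument, which forces chattering at an interior singular arc of {\em even} order. At odd order it
permits an ordinary junction. The persistence of chattering and the structure of the chattering
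synthesis were studied for one input in \cite{Kup:90}, \cite{ZelBor:94}, and for two inputs of
order two in a triangle in \cite{ZelLokHil:17}. Chains of integrators of equal length were treated
in \cite{Lok:15}, and the nesting of accumulation points for generic single-input systems was
bounded in \cite{BoaSig:19}. In the opposite direction, finiteness results are available when all
inputs are penalized \cite{Bru:80} (see also \cite{ShePan:05}), for a single input of first order
\cite{WonJoh:64}, and near non-degenerate singular arcs of first order \cite{Lok:14}. A general
linear system fits none of these settings. It has penalized inputs together with singular inputs
of different orders, the constraints couple them, and the orders change from one face of the
constraint set to another.

We show that, for left-invertible systems and polytopic constraints, one integer settles the
question. It is $\f-\dd$, where $\f$ is the dimension of the strongly reachable subspace and $\dd$
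is the nullity of the feed-through matrix. Our main contribution concerns the case $\f>\dd$. We
prove a junction theorem that counts dimensions and does not use signs. It implies that, for every
polytope with the origin in its interior, the small initial states and references whose optimal
input does not chatter form a set of codimension at least $\f-\dd$. If $\f=\dd$, we show that no
optimal input chatters, provided that the reference is analytic. We are not aware of an earlier
necessary and sufficient condition of this kind. The codimension is obtained by varying the
reference. For a fixed analytic reference, such as zero, we prove chattering from almost every
small initial state only under an additional condition on the faces of the polytope.

\section{Notation and Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The symbols
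$\img$ and $\Ker$ denote image and nullspace. The relation $\alpha\lesssim\beta$ means that
$\alpha$ is at most a constant multiple of $\beta$. A polytope $U$ is the convex hull of finitely
many points. Its faces are non-empty and include $U$ itself. For a face $F$, we denote its relative
interior by $\mathtt{ri}\,F$ and the span of $F-F$ by $\V_F$. A function is analytic on a closed
interval if it is real analytic on a neighbourhood of that interval. It is piecewise analytic if
finitely many closed intervals cover its domain and it agrees almost everywhere (a.e.) with an
analytic function on each. We often use the following fact: if two a.e.\ differentiable functions
agree on a measurable set, then their derivatives agree a.e.\ on that set.

\subsection{The strongly reachable subspace and the admissible impulsive inputs}
Consider the system
\begin{equation}\label{eq:sys}
\Sigma:\qquad x'=Ax+Bu,\qquad y=Cx+Du,
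\end{equation}
with $\n$ states, $\m$ inputs and $\p$ outputs. {\em Throughout the paper, its transfer matrix
$G(s)$ is assumed to be left-invertible.} Thus $\Phi(s):=G(-s)^\top G(s)$ is non-singular. We
identify the impulsive input $\sum_i a_i\delta^{(i)}$ with the polynomial $a(s)=\sum_i a_is^i$. It
is {\em admissible} if $G(s)a(s)$ is strictly proper, and the admissible inputs form the space
$\Uimp$. Such an input makes the state jump by $\K a:=\sum_iA^iBa_i$. The {\em strongly reachable
subspace} is $\Rea=\K\,\Uimp$. A state is {\em weakly unobservable} if some smooth input produces
zero output from it. We put
\[
\f:=\dim\Rea,\qquad \dd:=\dim\Ker D .
\]
Statements 1--3 below are Theorem 4.2, Lemma 4.4 and Theorem 4.7 of \cite{QaiBhaPal:21}.
Statement 4 is from \cite[Theorem 3.26]{HauSil:83}.

\begin{proposition}\label{prop:known}
The following statements hold:
\begin{enumerate}
\item[{\rm 1.}] $\K:\Uimp\to\Rea$ is a bijection.
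\item[{\rm 2.}] If $u_0\in\R^\m$ and $u_0+sa(s)\in\Uimp$ for a polynomial $a$, then $a\in\Uimp$.
\item[{\rm 3.}] The rational function $\det\Phi(s)$ has relative degree $2\f$.
\item[{\rm 4.}] The only weakly unobservable state in $\Rea$ is zero.
\end{enumerate}
\end{proposition}

The constants in $\Uimp$ are the vectors of $\Ker D$, so $\f\geqslant\dd$. By Statement 2,
$\f=\dd$ holds if and only if $\Uimp$ contains no polynomial of degree one, that is, if and only if
\begin{equation}\label{eq:first}
Dw=0\ \text{ and }\ CBw\in\img D\quad\Longrightarrow\quad w=0 .
\end{equation}
For a subspace $\V\subseteq\R^\m$, let $\Uimp(\V)$ consist of the admissible inputs with all
coefficients in $\V$. Define
\[
\Rea(\V):=\K\,\Uimp(\V),\qquad \f(\V):=\dim\Rea(\V),\qquad \dd(\V):=\dim(\V\cap\Ker D),\qquad
\chi(\V):=\f(\V)-\dd(\V).
\]
For $\V=\V_F$ we write $\f_F$, $\dd_F$ and $\chi_F$. By Statement 2, $\f_F=0$ if and only if
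$\dd_F=0$.

\subsection{The tracking problem and chattering}
Fix a horizon $T>0$ and a polytope $U\subset\R^\m$, and put $\nu:=2\n+\m$. The {\em data} of the
problem are an initial state $x_0$ and a reference $r\in C^\nu([0,T],\R^\p)$. The problem is to
\begin{equation}\label{eq:problem}
\text{minimize }\ \tfrac12\int_0^T|y-r|^2\,dt\quad\text{subject to \eqref{eq:sys}},\quad
x(0)=x_0,\quad u(t)\in U\text{ a.e.}
\end{equation}
The regulator problem is the case $r=0$. With $e:=y-r$, define the costate $\lambda$ and the
switching function $\sigma$ by
\begin{equation}\label{eq:costate}
\lambda'=-A^\top\lambda-C^\top e,\qquad\lambda(T)=0,\qquad\sigma:=-B^\top\lambda-D^\top e .
\end{equation}
The cost is convex and has gradient $-\sigma$. Hence $u$ is optimal if and only if
\begin{equation}\label{eq:max}
u(t)\text{ maximizes }\ip{\sigma(t)}{\cdot}\text{ over }U\text{ for a.e.\ }t .
\end{equation}
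We write $z:=(x,\lambda)$ and $\psi:=-B^\top\lambda-D^\top(Cx-r)$, so that
$\sigma=\psi-D^\top Du$. Then \eqref{eq:max} says that $u(t)$ attains
\begin{equation}\label{eq:qp}
\max_{u\in U}\ \big(\ip{\psi}{u}-\tfrac12|Du|^2\big).
\end{equation}
All maximizers in \eqref{eq:qp} have the same value of $Du$, which we call $V(\psi)$. Let $P_F$ be
the orthogonal projector onto $D\V_F$. The symbol $\Delta$ denotes the difference between the
quantities belonging to two sets of data.

\begin{lemma}\label{lem:basic}
The following statements hold:
\begin{enumerate}
\item[{\rm 1.}] Problem \eqref{eq:problem} has a unique optimal input. With
$\varrho:=|\Delta x_0|+\|\Delta r\|_2$, we have
$\|\Delta e\|_2+\|\Delta\lambda\|_\infty\lesssim\varrho$. For each fixed smooth $\varphi$ with
compact support in $(0,T)$, we have $|\int\varphi\,\Delta u|+|\int\varphi\,\Delta x|\lesssim\varrho$.
\item[{\rm 2.}] For each face $F$ there is an affine map $V_F$ with
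$V_F(\psi+D^\top\eta)=V_F(\psi)+P_F\eta$, such that $V(\psi)=V_F(\psi)$ whenever \eqref{eq:qp} has
a maximizer in $\mathtt{ri}\,F$.
\item[{\rm 3.}] The map $V$ is Lipschitz, its graph is a finite union of polyhedra, and
$\eta\mapsto V(\psi+D^\top\eta)$ is a gradient field. In particular, $Du$, $e$ and $\sigma$ are
Lipschitz functions of $t$.
\end{enumerate}
\end{lemma}

\begin{proof1}
\textbf{1.} The zero-state outputs of $U$-valued inputs form a closed convex subset of $L^2$. The
optimal one is the projection of $r-Ce^{At}x_0$ onto this set. Projections are non-expansive, which
gives the bounds on $\Delta e$ and $\Delta\lambda$. By left-invertibility, $L(s)G(s)=s^{-N}I$ for
some $N$ and some strictly proper $L$. So the $N$-fold primitive of $\Delta u$ is $O(\varrho)$
uniformly on $[0,T]$, and then so is that of $\Delta x$. This gives uniqueness, and integration by
parts gives the last bound.

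\noindent\textbf{2.} Let $\V'$ be a complement of $\V_F\cap\Ker D$ in $\V_F$. Take $V_F(\psi)$ to be
the unique $v$ in the affine hull of $DF$ with $\psi-D^\top v\perp\V'$.

\noindent\textbf{3.} The map $V$ is continuous because $U$ is compact. It is a selection of the
finitely many maps $V_F$, so it is piecewise affine along every segment, with the slopes of the
$V_F$. Hence it is Lipschitz. The pairs $(\psi,u)$ such that $u\in F$ and all of $F$ maximizes
$\ip{\psi-D^\top Du}{\cdot}$ over $U$ form a polyhedron. The graph of $V$ is the union of linear
images of these polyhedra. Finally, $V(\psi+D^\top\eta)$ is the gradient in $\eta$ of the value of
\eqref{eq:qp} at $\psi+D^\top\eta$.
\end{proof1}

\begin{definition}\label{def:arc}
A non-empty open subinterval of $[0,T]$ is an {\em $F$-arc} of the optimal input if $u(t)\in F$ and
$\sigma(t)\perp\V_F$ a.e.\ on it. The optimal input {\em chatters} if $[0,T]$ cannot be divided by
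finitely many points into arcs.
\end{definition}

By \eqref{eq:max}, an interval on which $u(t)\in\mathtt{ri}\,F$ is an $F$-arc. So a chattering input
changes its set of active constraints infinitely often, and it is not piecewise analytic.

To say how rare a set of data is, fix any Banach space $\mathscr B$ that is continuously embedded
in $C^\nu([0,T],\R^\p)$ and contains all polynomials. One may take $C^\nu$ itself. One may also take
the real analytic references that extend to bounded holomorphic functions on a fixed complex disc
containing $[0,T]$.

\begin{definition}\label{def:codim}
A subset of $\R^\n\times\mathscr B$ has {\em codimension at least $k$} if it is covered by
countably many closed sets $\mathcal N$ with the following property. There is a finite-dimensional
space $\mathcal P$ of polynomial references, depending on $\mathcal N$, such that every translate
of $\{0\}\times\mathcal P$ meets $\mathcal N$ in a set of Hausdorff dimension at most
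$\dim\mathcal P-k$.
\end{definition}

\begin{remark}\label{rem:null}
Let $k\geqslant1$ and fix $x_0$. The references $r$ for which $(x_0,r)$ lies in such a set form a
meagre subset of $\mathscr B$. By Fubini's theorem, they also have probability zero for every random
series $r=r_0+\sum_i\theta_it^i$ that converges in $\mathscr B$ and has independent coefficients
$\theta_i$ with densities.
\end{remark}

\section{Characterization of the systems that chatter}\label{sec:chatter}

On an $F$-arc, the inputs in $\V_F$ are free, and they tie a part of the state to the derivatives of
the reference. We shall see that this part is $\Rea(\V_F)$. A bounded input cannot make the state
jump. So, when a new arc begins, the newly tied coordinates must already have the right values, and
only one parameter, the junction time, is available to arrange this. This count leads to the main
result of the paper.

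\begin{theo}\label{thm:main}
Consider problem \eqref{eq:problem} for a left-invertible system $\Sigma$, a polytope $U$ and a
horizon $T$.
\begin{enumerate}
\item[{\rm 1.}] If $\f=\dd$, then the optimal input is piecewise analytic for every $x_0$ and every
analytic $r$.
\end{enumerate}
If $\f>\dd$ and the origin is an interior point of $U$, then there is $\varepsilon>0$ such that the
following hold:
\begin{enumerate}
\item[{\rm 2.}] The optimal input chatters for all $(x_0,r)\in\R^\n\times\mathscr B$ with
$|x_0|<\varepsilon$ and $\|r\|_{C^\nu}<\varepsilon$, outside a set of codimension at least $\f-\dd$.
\item[{\rm 3.}] Assume in addition that no face $F$ meeting $\Ker D$ has $\f_F=1$. This holds for
every such $U$ if $\dd=1$ or if $CB(\Ker D)=\{0\}$. Then, for every analytic $r$ with
$\|r\|_{C^\nu}<\varepsilon$, the optimal input chatters for Lebesgue almost every $x_0$ with
$|x_0|<\varepsilon$.
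\end{enumerate}
\end{theo}

By Proposition \ref{prop:known}, the case $\f>\dd$ occurs exactly when the relative degree of
$\det\Phi$ exceeds $2\dd$. Statement 2 rests on the following junction theorem, which needs neither
small data nor an interior point.

\begin{theo}\label{thm:junction}
Let $F$ be a face of $U$. Consider the data for which there are times $0=t_0<t_1<\dots<t_L\leqslant T$
such that each $(t_{j-1},t_j)$ is an arc and the last one is an $F$-arc. These data form a set of
codimension at least $\f_F-\dd_F$.
\end{theo}

We prove Theorem \ref{thm:junction} in Section \ref{sec:junction}, after two lemmas. Statements 2, 3
and 1 of Theorem \ref{thm:main} are proved in Sections \ref{sec:core}, \ref{sec:fixed} and
\ref{sec:nochatter}, respectively.

\subsection{Junctions and the strongly reachable subspaces of the faces}\label{sec:junction}
Write $r^{[\nu]}:=(r,r',\dots,r^{(\nu-1)})$. The first lemma describes the solution on an arc.

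\begin{lemma}\label{lem:arc}
For each face $F$, the following statements hold with coefficients that depend only on $\Sigma$
and $F$:
\begin{enumerate}
\item[{\rm 1.}] On every $F$-arc, $(x,\lambda,u)$ is an affine function of $\omega(t)$ and
$r^{[\nu]}(t)$. Here $\omega$ is a linear function of $z$ and solves an equation
$\omega'=S\omega+S_1r+s_0$.
\item[{\rm 2.}] Let $J_F$ be the linear map through which $r^{[\nu]}$ enters $(x,Du)$ in this
representation. Then
\[
\img J_F=\Rea(\V_F)\times D\V_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof1}
\textbf{1.} Let the columns of $Z$ be a basis of $\V_F$. On the arc, write $u=u_*+Z\mu$ with a fixed
$u_*\in F$. The equations for $x'$ and $\lambda'$, together with $Z^\top\sigma=0$, form a linear
differential-algebraic equation for $(x,\lambda,\mu)$, driven by $r$ and a constant. Its pencil has
determinant
\[
\pm\det(sI-A)\det(sI+A^\top)\det\big(Z^\top\Phi(s)Z\big)\neq0 .
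\]
The Weierstrass form \cite{Gan:59} splits it into an ordinary differential equation for a variable
$\omega$ and a nilpotent part of size at most $\nu$. The variable $\omega$ is a linear function of
the differentiated unknowns $x$ and $\lambda$. The nilpotent part is solved by an affine function of
$r^{[\nu]}$. The coefficient of $r^{(i)}$ is that of $s^i$ in the polynomial part of the transfer
matrix from $r$ to $(x,\lambda,\mu)$.

\noindent\textbf{2.} The transfer matrix from $r$ to $u$ is
$G_F^+(s):=Z(Z^\top\Phi(s)Z)^{-1}Z^\top G(-s)^\top$. Given a proper
$\rho(s)=\sum_{i\geqslant0}\rho_is^{-i}$, the vector $J_F(\rho_0,\dots,\rho_{\nu-1})$ is therefore
the constant term in the expansion at infinity of
\[
\big((sI-A)^{-1}BG_F^+\rho,\ DG_F^+\rho\big).
\]
If $u_0+sa(s)$ is the polynomial part of $G_F^+\rho$, this constant term equals $(\K a,Du_0)$.

On the imaginary axis, $GG_F^+$ is an orthogonal projector, so it is proper. Hence $GG_F^+\rho$ is
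proper, and so is $sG(s)a(s)$. Thus $a\in\Uimp(\V_F)$ and $u_0\in\V_F$, which proves one inclusion.
Conversely, let $a\in\Uimp(\V_F)$ and $u_0\in\V_F$. Then $\rho:=G(u_0+sa)$ is proper and
$G_F^+\rho=u_0+sa$. So $(\K a,Du_0)\in\img J_F$.
\end{proof1}

The second lemma shows that an increase of $\chi$ imposes more conditions than a junction time can
absorb.

\begin{lemma}\label{lem:rank}
If $\chi_F>\chi_{F'}$, then
$\dim\img J_F-\dim(\img J_F\cap\img J_{F'})\geqslant\chi_F-\chi_{F'}+1$.
\end{lemma}

\begin{proof1}
Put $\V:=\V_F$, $\V':=\V_{F'}$ and $\V'':=\V\cap\V'$. Since $\K$ is injective on $\Uimp$, we have
$\Rea(\V)\cap\Rea(\V')=\Rea(\V'')$. By Lemma \ref{lem:arc}, the left side of the inequality equals
\begin{equation}\label{eq:three}
\chi(\V)-\chi(\V')+\big[\chi(\V')-\chi(\V'')\big]+\big[\dd(\V)-\dd(\V'')\big]
+\big[\dim D\V-\dim(D\V\cap D\V')\big].
\end{equation}
The number $\chi(\cdot)$ is the dimension of $\Uimp(\cdot)$ modulo constants. So all three brackets
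are non-negative. Suppose that they all vanish. We show that $\Uimp(\V)=\Uimp(\V'')$. This gives
$\chi(\V)=\chi(\V'')=\chi(\V')$, contrary to the hypothesis.

Otherwise, choose $b=u_0+sa$ of least degree in $\Uimp(\V)\setminus\Uimp(\V'')$. By Proposition
\ref{prop:known} and minimality, $a\in\Uimp(\V'')$. Since the third bracket vanishes, $Du_0=Du_0'$
for some $u_0'\in\V'$. Then $u_0'+sa\in\Uimp(\V')$. Since the first bracket vanishes, $u_0'+sa$
differs by a constant from some $b''\in\Uimp(\V'')$. So $b-b''$ is a constant in $\Uimp(\V)$, that
is, a vector in $\V\cap\Ker D$. Since the second bracket vanishes, this vector lies in $\V''$. Hence
$b\in\Uimp(\V'')$, a contradiction.
\end{proof1}

We can now prove the junction theorem. The optimal trajectory depends on $r$ in a Lipschitz manner
in the weak sense of Lemma \ref{lem:basic}, whereas the junction conditions involve point values of
derivatives of $r$. We exploit perturbations of $r$ that are small in $L^2$ but change these point
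values.

\medskip
\begin{proof1}{\em of Theorem \ref{thm:junction}:}
Fix faces $F_1,\dots,F_L=F$, an integer $R$, and times $0=t_0^0<\dots<t_L^0\leqslant T$. Put
$I_0:=\{0\}$. For $j\geqslant1$, let $I_j$ be disjoint compact intervals that are neighbourhoods of
$t_j^0$ in $(0,T]$. Let $\mathcal N$ consist of the data of norm at most $R$ for which there are
$t_j\in I_j$ such that each $(t_{j-1},t_j)$ is an $F_j$-arc. By Lemma \ref{lem:basic}, convergence
of the data implies weak convergence of $u$ and $L^2$ convergence of $\sigma$. So $\mathcal N$ is
closed. We show that $\mathcal N$ has the property in Definition \ref{def:codim} once the $I_j$ are
small enough. By the Lindel\"of property, countably many such sets cover all the data in the theorem.

\smallskip\noindent\textbf{The junction conditions.} Let $\omega_j$ be the variable $\omega$ of the
$j$-th arc, continued to $[0,T]$ by its differential equation. The $j$-th arc contains the gap between
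$I_{j-1}$ and $I_j$. Integrate $e^{-St}\Delta\omega_j$ against a fixed bump function supported in
this gap. The result is $O(\varrho)$ by Lemma \ref{lem:basic}. The derivative of
$e^{-St}\Delta\omega_j$ is $O(\varrho)$ in $L^1$. Hence
\begin{equation}\label{eq:slow}
\|\Delta\omega_j\|_\infty\lesssim\varrho\qquad\text{for any two elements of }\mathcal N .
\end{equation}
Let $\mathbb J$ consist of $0$ and the indices $1\leqslant j<L$ with $\chi_{F_{j+1}}>\chi_{F_j}$. Let
$\Lambda_0$ be the $x$-component of $J_{F_1}$. For the other $j\in\mathbb J$, let $\Lambda_j$ be
$J_{F_{j+1}}$ followed by the orthogonal projection onto $(\img J_{F_j})^\perp$. Put
$\Theta:=\bigoplus_{j\in\mathbb J}\img\Lambda_j$, with the norm $|\theta|:=\sum_j|\theta_j|$. Lemmas
\ref{lem:arc} and \ref{lem:rank} give
\begin{equation}\label{eq:count}
\dim\Theta-(|\mathbb J|-1)\ \geqslant\ \f_{F_1}+\sum_{j\in\mathbb J\setminus\{0\}}
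(\chi_{F_{j+1}}-\chi_{F_j})\ \geqslant\ \chi_F .
\end{equation}
We have $x(0)=x_0$, and $(x,Du)$ is continuous at each $t_j$ by Lemma \ref{lem:basic}. Hence
$\Lambda_0r^{[\nu]}(0)$ is a fixed affine function of $x_0$ and $\omega_1(0)$. For the other
$j\in\mathbb J$, the vector $\Lambda_jr^{[\nu]}(t_j)$ is a fixed affine function of $\omega_j(t_j)$
and $\omega_{j+1}(t_j)$. The functions $r^{[\nu]}$ and $\omega_j$ are Lipschitz in $t$, uniformly
over $\mathcal N$. Together with \eqref{eq:slow}, this gives a constant $K>0$ such that
\begin{equation}\label{eq:cone}
\sum_{j\in\mathbb J}\big|\Lambda_j(\Delta r)^{[\nu]}(t_j)\big|\ \leqslant\
K\Big(\varrho+\sum_{j\in\mathbb J}|\Delta t_j|\Big)
\end{equation}
for any two elements of $\mathcal N$. Here $t_j$ are the junction times of the first element. The
same $K$ works when the $I_j$ are shrunk.

\smallskip\noindent\textbf{The perturbations.} There is a linear map $\theta\mapsto r_\theta$ from
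$\Theta$ to the polynomials such that
\begin{equation}\label{eq:probe}
\|r_\theta\|_2\leqslant\frac{|\theta|}{4K},\qquad
\sum_{j\in\mathbb J}\big|\Lambda_jr_\theta^{[\nu]}(t_j)-\theta_j\big|\leqslant\frac{|\theta|}{4}
\quad\text{for all }t_j\in I_j ,
\end{equation}
provided that the $I_j$ are small enough. Indeed, for each basis vector of $\Theta$, take Taylor
polynomials with the required derivatives at the points $t_j^0$, and cut them off outside short
neighbourhoods of these points. Approximate their sum in $C^\nu$ by a polynomial, and then shrink
the $I_j$. By \eqref{eq:probe}, the map is injective. Let $\mathcal P$ be its image.

If two elements of $\mathcal N$ differ by $(0,r_\theta)$, then \eqref{eq:cone} and \eqref{eq:probe}
give $|\theta|\leqslant2K\sum_{j\in\mathbb J}|\Delta t_j|$. Since $t_0=0$ is fixed, the intersection
of $\mathcal N$ with a translate of $\{0\}\times\mathcal P$ is a Lipschitz image of a subset of
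$\R^{|\mathbb J|-1}$. By \eqref{eq:count}, its Hausdorff dimension is at most
$\dim\mathcal P-\chi_F$.
\end{proof1}

\subsection{Small data lead to an unconstrained arc}\label{sec:core}
To apply Theorem \ref{thm:junction} with $F=U$, we need the constraint to become exactly inactive on
an interval. The next lemma shows this for every left-invertible system. Its last step is an energy
iteration of the kind used for compactly supported solutions of higher order equations
\cite{Ber:84}.

\begin{lemma}\label{lem:core}
Let the origin be an interior point of $U$. As $|x_0|+\|r\|_{C^\nu}\to0$, we have
$\|Du\|_\infty\to0$. For all sufficiently small data, $\sigma=0$ on $[T/3,2T/3]$.
\end{lemma}

\begin{proof1}
For zero data, the optimal input is zero. So, by Lemma \ref{lem:basic}, $u\to0$ weakly as the data
tend to zero. Consequently $x$, $\lambda$, $\psi$, $Du=V(\psi)$ and $\sigma$ tend to zero uniformly.

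\smallskip\noindent\textbf{Removing the slow dynamics.} Regard $\sigma$ as a second driving term in
the differential-algebraic equation of Lemma \ref{lem:arc}, with $Z=I$. The transfer matrix from
$\sigma$ to $u$ is $-\Phi^{-1}$. Let $P$ be the polynomial part of $\Phi^{-1}$ and let
$\partial:=d/dt$. The Weierstrass form shows that, as a distribution on $(0,T)$,
$u+P(\partial)\sigma$ is a linear function of $z$ and $r^{[\nu]}$.

We have $P(-s)^\top=P(s)$. On the imaginary axis, $P-\Phi^{-1}$ tends to zero at infinity, and
$\Phi^{-1}$ is positive definite near infinity. So $P+\kappa_0I\geqslant I$ on the whole axis for
some constant $\kappa_0$. By polynomial spectral factorization \cite[Proposition 5.6]{WilTre:98},
there is a real square polynomial matrix $\Xi$ with $P(s)+\kappa_0I=\Xi(s)\Xi(-s)^\top$. The matrix
$\Xi^{-1}$ is bounded on the axis, and hence proper. Define
\[
\hat y:=-\Xi(-\partial)^\top\sigma,\qquad
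\hat u:=\Xi(\partial)\hat y=-P(\partial)\sigma-\kappa_0\sigma .
\]
Then $\|\hat u-u\|_\infty\to0$ with the data. Let $U$ contain the ball of radius $2\rho$ about the
origin. By \eqref{eq:max}, $\ip{\sigma}{u}\geqslant2\rho|\sigma|$. So
$\ip{\sigma}{\hat u}\geqslant\rho|\sigma|$ for small data.

Let $(\hat A,\hat B,\hat C,\hat D)$ be a minimal realization of $\Xi^{-1}$, of order $\hat\n$. The
equations defining $\hat u$ and $\hat y$ are coprime representations of $\Xi(s)^{-1}$ and
$-\Xi(-s)^{-\top}$. Their solutions are therefore trajectories of the minimal realizations:
\begin{equation}\label{eq:hat}
\hat x'=\hat A\hat x+\hat B\hat u,\quad\hat y=\hat C\hat x+\hat D\hat u,\qquad
\hat\lambda'=-\hat A^\top\hat\lambda-\hat C^\top\hat y,\quad
\sigma=-\hat B^\top\hat\lambda-\hat D^\top\hat y .
\end{equation}
This cascade, with input $\hat u$ and output $\sigma$, is observable. Indeed, $\hat u=0$ and
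$\sigma=0$ give $\hat y=0$, and then $\hat x=\hat\lambda=0$ by minimality. Since $\hat u\to0$ weakly
and $\sigma\to0$, it follows that $\hat x$ and $\hat\lambda$ tend to zero uniformly. In particular,
$\hat y$ is uniformly bounded. Put
\[
Q:=\ip{\hat\lambda}{\hat x},\qquad\E(I):=\int_I\big(|\hat y|^2+\rho|\sigma|\big)\,dt .
\]
By \eqref{eq:hat}, $Q'=-|\hat y|^2-\ip{\sigma}{\hat u}$. Hence
\begin{equation}\label{eq:energy}
\E([a,b])\leqslant Q(a)-Q(b),
\end{equation}
and $\E([0,T])\to0$ with the data.

\smallskip\noindent\textbf{Claim:} Let $\gamma:=1/(2\hat\n+1)$. There is $K$ such that, for all small
$\kappa>0$ and every interval $I\subseteq[0,T]$ of length $\kappa^\gamma$ with
$\E(I)\leqslant\kappa$, we have $|Q|\leqslant K\kappa$ on $I$.

The Rosenbrock matrix of $(\hat A,\hat B,\hat C,\hat D)$ has the constant non-zero determinant
$\pm\det(sI-\hat A)/\det\Xi(s)$. For such a system, the canonical form of \cite{Mor:73},
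\cite{Mol:78} gives, in a suitable basis,
\[
\hat A=A_0+B_0K_0+L_0\hat C,\quad\hat B=B_0T_1+L_0\hat D,\quad T_2\hat C=C_0+D_0K_0,\quad
T_2\hat D=D_0T_1 .
\]
Here $T_1$ and $T_2$ are invertible, and $(A_0,B_0,C_0,D_0)$ is a direct sum of chains of
integrators, with length zero allowed. With $\hat e:=T_2^{-\top}(\hat y+L_0^\top\hat\lambda)$, the
last two equations of \eqref{eq:hat} become
\[
\hat\lambda'=-A_0^\top\hat\lambda-C_0^\top\hat e+K_0^\top T_1^{-\top}\sigma,\qquad
T_1^{-\top}\sigma=-B_0^\top\hat\lambda-D_0^\top\hat e .
\]
So the coordinates $x_j$ of $\hat x$ and $\lambda_j$ of $\hat\lambda$ in a chain of length
$q\geqslant1$ satisfy
\begin{align*}
x_1&=O(|\hat y|), & x_j'&=x_{j+1}+O(|\hat y|)\quad(j<q), & x_q'&=O(1),\\
\lambda_q&=O(|\sigma|), & \lambda_j'&=-\lambda_{j-1}+O(|\sigma|)\quad(j>1), &
\lambda_1'&=O(|\sigma|+|\hat y|+|\hat\lambda|).
\end{align*}
Now suppose that $\xi_j'=\pm\xi_{j+1}+g_j$ for $j<q$ and $\xi_q'=g_q$ on an interval of length $h$.
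Then
\[
h^{j-1}\|\xi_j\|_\infty\lesssim h^{-1}\|\xi_1\|_1+\sum_{i=1}^q h^{i-1}\|g_i\|_1 .
\]
For $h=1$ this is observability of the chain, and the general case follows by scaling. Apply it on
the subintervals of $I$ of length $h:=\kappa^{1/(2q+1)}\leqslant\kappa^\gamma$. On each of them,
$\|\hat y\|_1\leqslant(h\kappa)^{1/2}=h^{q+1}$ and $\|\sigma\|_1\lesssim h^{2q+1}$. With
$\ell:=\max_I|\hat\lambda|$, we obtain
\[
|x_j|\lesssim h^{q+1-j},\qquad|\lambda_j|\lesssim h^{q+j}+h^j\ell\qquad\text{on }I .
\]
Taking the maximum over all chains gives $\ell\lesssim\kappa^{1/2}+\kappa^\gamma\ell$. So, for small
$\kappa$, we have $\ell\lesssim\kappa^{1/2}\leqslant h^q$ for every chain. Therefore
$|\lambda_jx_j|\lesssim h^{2q+1}=\kappa$, which proves the claim.

\smallskip\noindent\textbf{Iteration.} Put $I_0:=[0,T]$ and $\E_i:=\E(I_i)$. Obtain $I_{i+1}$ by
removing an interval of length $\E_i^\gamma$ from each end of $I_i$. Suppose that $\E_{i+1}>0$, and let
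$\E_i-\E_{i+1}<\kappa\leqslant\E_i$. The claim applies to the two intervals of length
$\kappa^\gamma$ adjacent to $I_{i+1}$. So \eqref{eq:energy} gives $\E_{i+1}\leqslant2K\kappa$. Letting
$\kappa$ decrease to $\E_i-\E_{i+1}$, we get $\E_{i+1}\leqslant\vartheta\E_i$ with
$\vartheta:=2K/(1+2K)<1$. The total length removed from each end is thus at most
$\E_0^\gamma/(1-\vartheta^\gamma)$, which is less than $T/3$ for small data. Every $I_i$ then
contains $[T/3,2T/3]$, and $\E_i\to0$. Hence $\sigma=0$ on that interval.
\end{proof1}

\begin{proof1}{\em of Statement 2 of Theorem \ref{thm:main}:}
Choose $\varepsilon$ by Lemma \ref{lem:core}. Then $(T/3,2T/3)$ is a $U$-arc. If the optimal input
does not chatter, then finitely many arcs precede it. Theorem \ref{thm:junction} with $F=U$ gives
codimension at least $\f_U-\dd_U=\f-\dd$.
\end{proof1}

\begin{remark}
The count $\f-\dd$ is attained. Take $y_i^{(q_i)}=u_i$ for $i=1,\dots,\dd$, with all $q_i$ odd and
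$U=[-1,1]^\dd$. Here $\n=\f=\sum_iq_i$. Take a small $r$ and small times $t_i>0$. There is a unique
$x_0$ from which $u_i=1$ makes $e_i,\dots,e_i^{(q_i-1)}$ vanish at $t_i$ for each $i$. Continue with
$u_i=r_i^{(q_i)}$. Then $e_i<0$ before $t_i$ and $e_i=0$ afterwards. So
\[
\sigma_i(t)=-\int_t^T\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,e_i(s)\,ds
\]
is positive before $t_i$ and zero afterwards, and the input is optimal. These data do not chatter.
They are parametrized by $(r,t_1,\dots,t_\dd)$ and form a $C^1$ submanifold of codimension exactly
$\f-\dd$.
\end{remark}

\subsection{A fixed reference and the regulator problem}\label{sec:fixed}
When $r$ is fixed, only $x_0$ can be varied. We count dimensions in the o-minimal structure
$\R_{\mathrm{an}}$ generated by the restricted analytic functions. We use two standard facts
\cite{DriMil:96}. A definable set is a finite union of submanifolds, and a definable injective map
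preserves dimension.

\medskip
\begin{proof1}{\em of Statement 3 of Theorem \ref{thm:main}:}
We first check the two sufficient conditions. Let $\dd=1$, and let $F\neq U$ meet the line $\Ker D$.
The affine hull of $F$ misses the interior point $0$, so $\V_F$ does not contain this line. Hence
$\f_F=0$, while $\f_U=\f\geqslant2$. If $CB(\Ker D)=\{0\}$, then $w$ and $sw$ are admissible for every
$w\in\Ker D$. So $\f_F\geqslant2\dd_F$, and again $\f_F\neq1$.

By Lemma \ref{lem:core}, we may choose $\varepsilon$ so that $\sigma=0$ on $[T/3,2T/3]$ and $u$ avoids
every face that misses $\Ker D$. Fix $r$, and suppose that the optimal input from $x_0$ does not
chatter. By Lemma \ref{lem:arc}, $\sigma$ is piecewise analytic. So the face of $U$ on which
$\ip{\sigma(t)}{\cdot}$ is maximal is locally constant, except at finitely many times. Let
$0=t_0<\dots<t_L=T$ be exactly these times, together with the end points. Let $F_i$ be the face on
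$(t_{i-1},t_i)$, which is then an $F_i$-arc. Some $F_i$ equals $U$. Let $F=F_j$ be the first face with
$\f_F>0$. By the hypothesis, $\f_F\geqslant2$. Choose rational $a<b$ with $[a,b]\subset(t_{j-1},t_j)$.

There are countably many choices of $(F_1,\dots,F_L,a,b)$. Fix one, and let $\mathcal A$ be the set of
the corresponding initial states. By Lemma \ref{lem:arc}, the solution on the $i$-th arc is analytic in
$(t,t_{i-1})$ and affine in $z(t_{i-1})$. Optimality is expressed by \eqref{eq:costate} and
\eqref{eq:max}. So $\mathcal A$ and the map
\[
\Psi:\mathcal A\to\R\times\R^{2\n},\qquad x_0\mapsto\big(t_{j-1},z(a)\big),
\]
are definable. It suffices to show that $\Psi$ is injective and that its image has dimension at most
$\n-1$.

\smallskip\noindent\textbf{Injectivity.} Take two trajectories with the same value of $\Psi$. By Lemma
\ref{lem:arc}, they have the same $z(t_{j-1})$. Suppose that they have the same $t_i$ and $z(t_i)$ for
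some $1\leqslant i<j$. By the same lemma, they agree back to the later of their two times $t_{i-1}$,
which we call $t_*$. Suppose that these two times differ. Then $t_*$ lies inside the $F_i$-arc of one
trajectory, so the maximizing face of the common vector $\sigma(t_*)$ is $F_i$. Near $t_*$, both inputs
therefore take values in $F_i$. Since $\dd_{F_i}=0$, a point $u\in F_i$ is an affine function of
$Du=V(\psi)$. So both trajectories solve the same Lipschitz differential equation for $z$ near $t_*$,
and they agree there. The maximizing face is then locally constant at $t_*$ for both, contrary to the
definition of $t_*$. Hence they have the same $t_{i-1}$ and $z(t_{i-1})$. By induction, they have the
same $x_0$.

\smallskip\noindent\textbf{Dimension of the image.} Take two elements of $\mathcal A$. We first show
that $\Delta\lambda(a)\perp\Rea(\V_F)$. For $w\in\Uimp(\V_F)$, let $\xi$ be the polynomial part of
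$(sI-A)^{-1}Bw$. Then $Bw=(sI-A)\xi+\K w$ and $Dw=-C\xi$. Near $a$, we have $\Delta\sigma\perp\V_F$ and
$(-\partial-A^\top)\Delta\lambda=C^\top\Delta y$. Hence
\[
0=w(-\partial)^\top\Delta\sigma
=-(\K w)^\top\Delta\lambda-\xi(-\partial)^\top\big[(-\partial-A^\top)\Delta\lambda-C^\top\Delta y\big]
=-(\K w)^\top\Delta\lambda .
\]
Let $\zeta$ be the distance from $\Delta x(a)$ to $\Rea(\V_F)$. By \eqref{eq:max},
$\ip{\Delta\sigma}{\Delta u}\geqslant0$. Therefore
\[
\int_a^T|\Delta y|^2\leqslant\int_a^T\big(|\Delta y|^2+\ip{\Delta\sigma}{\Delta u}\big)
=\ip{\Delta\lambda(a)}{\Delta x(a)}\leqslant|\Delta\lambda(a)|\,\zeta .
\]
By \eqref{eq:costate}, $|\Delta\lambda(a)|\lesssim\|\Delta y\|_{L^2(a,T)}$. So both of these quantities
are $O(\zeta)$.

On $[a,b]$, the difference of the two trajectories belongs to the finite-dimensional space of solutions
of the homogeneous $F$-arc equations. These solutions are analytic on $\R$. If one of them has
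$y=0$ on $[a,b]$ and $x(a)\in\Rea(\V_F)$, then $x(a)=0$ by Statement 4 of Proposition
\ref{prop:known}. By finite dimensionality, $|\Delta x(a)|\lesssim\|\Delta y\|_{L^2(a,b)}+\zeta$.
Altogether, $|\Delta z(a)|\lesssim\zeta$. Thus $z(a)$ is a Lipschitz function of the class of $x(a)$ in
$\R^\n/\Rea(\V_F)$. The image of $\Psi$ has dimension at most $1+\n-\f_F\leqslant\n-1$.
\end{proof1}

\begin{remark}\label{rem:regulator}
Every left-invertible system with $\f>\dd$ has a chattering regulator problem, if polytopes of lower
dimension are allowed. Take an admissible $u_0+su_1$ with $u_1\neq0$ and $u_0\perp\Ker D$, and let $\V$
be the span of $u_0$ and $u_1$. Then $\dd(\V)=1<\f(\V)$. Apply Statement 3 to the system with inputs
restricted to $\V$, and to any polytope that is a neighbourhood of the origin in $\V$.
\end{remark}

\section{Characterization of the systems that do not chatter}\label{sec:nochatter}

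It remains to prove Statement 1 of Theorem \ref{thm:main}. As in the non-Zeno theory of complementarity
systems \cite{ShePan:05}, we compare the Taylor expansions of the modes that compete at a given time.
In our problem the input can jump, so the expansions alone do not exclude oscillation between the
modes. We rescale at the first order at which they disagree and use a Lyapunov argument in logarithmic
time, in the spirit of the monotonicity formula of Weiss \cite{Wei:99}. The following lemma treats the
rescaled equations. A dot denotes $d/d\tau$.

\begin{lemma}\label{lem:log}
Let $\Cc$ be a finite subset of a Euclidean space $\mathcal W$, and put
$h(Y):=\max_{c\in\Cc}\ip{c}{Y}$. Let $\alpha,\beta,\gamma>0$. Let $g$ be a Lipschitz gradient field on
$\mathcal W$ with $\ip{g(X)-g(X')}{X-X'}\geqslant\gamma|X-X'|^2$. On $(-\infty,\tau_0]$, let $c$ be a
measurable $\Cc$-valued function, and let $X$ and $Y$ be bounded, with $X$, $Y$ and $\dot Y$ locally
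Lipschitz. Suppose that, a.e.,
\begin{equation}\label{eq:log}
\ip{c}{Y}=h(Y),\quad\dot X=c-\alpha X,\quad\dot Y=g(X)-\beta Y+O(e^\tau),\quad
\ddot Y=M\dot X-\beta\dot Y+O(e^\tau),
\end{equation}
where $M=M(\tau)$ is bounded and $M\geqslant\gamma I$. Then $c$ is a.e.\ constant near $-\infty$.
\end{lemma}

\begin{proof1}
By \eqref{eq:log}, $\dot X$, $\dot Y$ and $\ddot Y$ are bounded. The function $h(Y)$ is a maximum of
finitely many functions with bounded second derivatives. So the singular part of its second derivative
is non-negative. Differentiating on the level sets of $c$, we get
\begin{equation}\label{eq:h}
\frac{d}{d\tau}h(Y)=\ip{c}{\dot Y},\qquad\frac{d^2}{d\tau^2}h(Y)\geqslant\ip{c}{\ddot Y}
\end{equation}
in the sense of distributions.

Write $\phi_1\approx\phi_2$ if $\phi_1-\phi_2$ has a bounded primitive. By \eqref{eq:h},
$\ip{\dot X}{\dot Y}\approx-\alpha\ip{X}{\dot Y}$. Since $g$ is a gradient, we also have
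$\ip{\dot X}{\dot Y}\approx-\beta\ip{\dot X}{Y}\approx\beta\ip{X}{\dot Y}$. Hence
$\ip{X}{\dot Y}\approx0$. The map $g$ is bijective, and $g^{-1}$ is the gradient of the Legendre
transform of its potential. So $\ip{g^{-1}(\beta Y)}{\dot Y}\approx0$ as well. It follows that
\[
\ip{X-g^{-1}(\beta Y)}{\,g(X)-\beta Y}\approx0 .
\]
The left side dominates a positive multiple of $|g(X)-\beta Y|^2$. Thus $\dot Y\in L^2$.

By \eqref{eq:h}, the bounded function $\frac{d}{d\tau}h(Y)-\alpha\ip{X}{\dot Y}$ has derivative at least
\[
\ip{\dot X}{\ddot Y-\alpha\dot Y}\geqslant\tfrac\gamma2|\dot X|^2-O(|\dot Y|^2)-O(e^\tau).
\]
Thus $\dot X\in L^2$. The Lipschitz functions $\dot Y$ and
$\mathrm{dist}(\alpha X,\Cc)\leqslant|\dot X|$ are square integrable, so they tend to zero at $-\infty$.
Hence $\alpha X$ tends to some $c_*\in\Cc$, and $\ddot Y=M(c-c_*)+o(1)$.

Put $H:=h(Y)-\ip{c_*}{Y}\geqslant0$. Since $|c-c_*|$ takes finitely many values, \eqref{eq:h} gives
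\[
\ddot H\geqslant\ip{c-c_*}{\ddot Y}\geqslant\tfrac\gamma2|c-c_*|^2
\]
near $-\infty$. Since $\dot X\in L^2$, there are times tending to $-\infty$ at which $c=c_*$ and $H=0$.
Being convex and non-negative, $H$ vanishes near $-\infty$. So $c=c_*$ a.e.\ there.
\end{proof1}

\begin{proof1}{\em of Statement 1 of Theorem \ref{thm:main}:}
By compactness, it suffices to show that $u$ agrees with an analytic function on each side of each time.
We shall not use the boundary conditions. Reversing time replaces $(A,B,\lambda)$ by
$(-A,-B,-\lambda)$ and preserves \eqref{eq:first}. So it is enough to treat small $t>0$. Let $E_F$ be
the set of times at which $u(t)\in\mathtt{ri}\,F$. Statements about $E_F$ are meant a.e.

\smallskip\noindent\textbf{Each face determines a feedback.} Put $v:=Du$, which is Lipschitz. For
$w\in\Ker D$, the function $\ip{\sigma}{w}=-\ip{\lambda}{Bw}$ has a Lipschitz derivative. On $E_F$, the
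input lies in the affine hull of $F$, and
\[
v'\in D\V_F,\qquad\sigma\perp\V_F,\qquad\sigma'\perp\V_F,\qquad
\ip{\lambda''}{Bw}=0\quad\text{for }w\in\V_F\cap\Ker D .
\]
After substituting \eqref{eq:sys} and \eqref{eq:costate}, these are linear equations for $(u,v')$ with
right sides affine in $(z,r,r')$. Consider the homogeneous equations, in which $u\in\V_F$. The condition
on $\sigma$ gives $Du=0$. With $e'=CBu+v'$, the condition on $\sigma'$ gives $e'\perp v'$, and the last
condition gives $e'\perp CBu$. So $e'=0$, and \eqref{eq:first} gives $u=0$ and $v'=0$. Consequently,
\[
u=K_Fz+k_F(t)\quad\text{on }E_F,
\]
with a constant matrix $K_F$ and an analytic function $k_F$.

\smallskip\noindent\textbf{The first disagreement.} Call $F$ recurrent if $E_F\cap(0,t)$ has positive
measure for all $t>0$. For such $F$, let $(z_F,u_F)$ be the analytic solution of the state and costate
equations under the above feedback, with $z_F(0)=z(0)$. Fix one recurrent face $F_0$, and mark its
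quantities by a bar. If all $u_F$ equal $\bar u$, then Gronwall's inequality gives $z=\bar z$ and
$u=\bar u$ for small $t$, as required. Suppose that they are not all equal. Then, for some
$k\geqslant0$,
\[
u_F=\bar u+t^kc_F+O(t^{k+1}),
\]
where the set $\Cc$ of the vectors $c_F$ contains $c_{F_0}=0$ and a non-zero vector. Put $c(t):=c_F$ on
$E_F$. We have $z_F-\bar z=O(t^{k+1})$, and $u-u_F=K_F(z-z_F)$ on $E_F$. So Gronwall's inequality gives
\begin{equation}\label{eq:expand}
z-\bar z=O(t^{k+1}),\qquad u=\bar u+t^kc+O(t^{k+1}).
\end{equation}
The function $t^{-k}D(u-\bar u)$ is continuous for $t>0$. It stays within $O(t)$ of the finite set
$D\Cc$, and it approaches each point of that set along some sequence $t\to0$. Hence $D\Cc=\{0\}$.

Let $\tilde u$ be the Taylor polynomial of $\bar u$ of degree $k$. Take an affine function that is
non-negative on $F$, and evaluate it at $\tilde u+t^kc_F$. The result is a polynomial of degree at most
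$k$. By \eqref{eq:expand}, it is at least $-O(t^{k+1})$ on $E_F$. So it is non-negative for all small
$t>0$. Hence $\tilde u+t^kc_F\in F$ for all small $t>0$. For $t\in E_F$, all of $F$ maximizes
$\ip{\sigma(t)}{\cdot}$ over $U$. Therefore
\begin{equation}\label{eq:exact}
c(t)\text{ maximizes }\ip{\sigma(t)}{\cdot}\text{ over }\Cc .
\end{equation}

\smallskip\noindent\textbf{Rescaling.} Let $\mathcal W\subseteq\Ker D$ be the span of $\Cc$, and let $\Pi$
be the orthogonal projector onto it. Put $\alpha:=k+1$, $\beta:=k+2$, $\tau:=\log t$, and
\[
p:=\Pi\sigma=-\Pi B^\top\lambda,\qquad X:=t^{-\alpha}\int_0^ts^kc(s)\,ds,\qquad Y:=t^{-\beta}p,\qquad
N:=t^{-\alpha}(z-\bar z).
\]
The first two equations of \eqref{eq:log} hold by \eqref{eq:exact} and by the definition of $X$. From
\eqref{eq:expand} and $Dc=0$, we get $(z-\bar z)'=t^k(Bc,0)+O(t^{k+1})$. Hence
\begin{equation}\label{eq:N}
N=(BX,0)+O(t),\qquad\dot N=(B\dot X,0)+O(t).
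\end{equation}
In particular, $p-\bar p=O(t^\beta)$. By \eqref{eq:exact}, $\ip{p}{c_F}$ is non-negative on $E_F$ and
non-positive on $E_{F_0}$. So the analytic function $\ip{\bar p}{c_F}$ is $O(t^\beta)$ for every
recurrent $F$. Hence $\bar p=O(t^\beta)$ and $Y$ is bounded. Write $\bar p'=t^\alpha b+O(t^\beta)$. Since
$p'=\Pi B^\top(A^\top\lambda+C^\top e)$, we obtain
\begin{equation}\label{eq:W}
W:=\dot Y+\beta Y=t^{-\alpha}p'=b+\Pi B^\top C^\top\big(CBX+t^{-\alpha}D(u-\bar u)\big)+O(t).
\end{equation}
This function is bounded, by \eqref{eq:expand}, and locally Lipschitz.

\smallskip\noindent\textbf{The third equation of \eqref{eq:log}.} Let $\tilde\psi$ and $\tilde v$ be the
Taylor polynomials of degree $\alpha$ of $\bar\psi$ and $D\bar u$. Define
\[
\phi_t(\eta):=t^{-\alpha}\big(V(\tilde\psi(t)+t^\alpha D^\top\eta)-\tilde v(t)\big).
\]
By \eqref{eq:N}, $\psi=\tilde\psi-t^\alpha D^\top CBX+O(t^\beta)$. Therefore
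\[
t^{-\alpha}D(u-\bar u)=\phi_t(-CBX)+O(t).
\]
By Lemma \ref{lem:basic}, $\phi_t$ is a piecewise affine gradient field whose slopes are among the
projectors $P_F$. The left side of the last equation is bounded. So $\phi_t$ is bounded on bounded sets,
uniformly in $t$.

Whether $(\tilde\psi+t^\alpha D^\top\eta,\ \tilde v+t^\alpha\mu)$ lies in the graph of $V$ is decided by
the signs of finitely many affine functions of this point. Each is a polynomial in $t$ of degree at most
$\alpha$, in which only the coefficient of $t^\alpha$ depends on $(\eta,\mu)$. For $(\eta,\mu)$ in a
bounded set and $t$ small, these signs do not depend on $t$. Hence there is a map $\phi$ such that, on
each ball, $\phi_t=\phi$ for all small $t$. By \eqref{eq:W}, $W=g(X)+O(t)$, where
\[
g(X):=b+\Pi B^\top C^\top\big(CBX+\phi(-CBX)\big),\qquad X\in\mathcal W .
\]
This is a Lipschitz gradient field. Along each segment, it is piecewise affine with slopes among the
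operators $M_F:=\Pi B^\top C^\top(I-P_F)CB|_{\mathcal W}$. By \eqref{eq:first}, there is $\gamma>0$ with
\[
\ip{X}{M_FX}\geqslant\mathrm{dist}(CBX,\img D)^2\geqslant\gamma|X|^2
\]
for all faces $F$ and all $X\in\mathcal W$. So $g$ satisfies the hypotheses of Lemma \ref{lem:log}.

\smallskip\noindent\textbf{The fourth equation of \eqref{eq:log}.} On $E_F$ we have $Du=V_F(\psi)$. So
there $p'=Q_F(z-\bar z)+b_F(t)$, with a constant matrix $Q_F$ and an analytic function $b_F$. By Lemma
\ref{lem:basic}, $Q_F(BX,0)=M_FX$ for $X\in\mathcal W$. Both $p'$ and $z-\bar z$ are $O(t^\alpha)$, and
$F$ is recurrent. Hence $t^{-\alpha}b_F$ is analytic at zero. Differentiating $W=Q_FN+t^{-\alpha}b_F$ on
$E_F$ and using \eqref{eq:N}, we get $\dot W=M_F\dot X+O(t)$.

All the hypotheses of Lemma \ref{lem:log} now hold. So $c$ is a.e.\ constant near $t=0$. But two recurrent
faces have different vectors $c_F$. This contradiction completes the proof.
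\end{proof1}

\section{Conclusion}
For left-invertible systems with polytopic input constraints, we have shown that chattering in the
quadratic tracking problem is governed by the admissible impulsive inputs. If no derivative of $\delta$ is
admissible, then analytic references give piecewise analytic optimal inputs. Otherwise, chattering is
typical for small data, for every polytope with the origin in its interior. The exceptional data have
codimension at least $\f-\dd$, a number that can be computed from the transfer matrix. For a fixed
analytic reference, we proved chattering from almost every small initial state when no face meeting
$\Ker D$ has a one-dimensional strongly reachable subspace. We do not know whether this last condition can
be dropped.

\end{document}
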